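\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lu}{\ell^{\mathrm{unif}}}
\newcommand{\lle}{\ell^{\mathrm{learn}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A quadratic barrier for uncertainty quantification\\ with a fixed undersampling matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned solver such as LISTA is trained for one measurement matrix and then applied to every signal. One matrix with about $s\log(N/s)$ rows suffices to recover all $s$-sparse vectors in $\R^N$. We show that confidence intervals behave differently. Take any $m\times N$ matrix with normalized columns and $m/N$ bounded away from one, and Gaussian noise of known level. For a constant fraction of the components, an interval that is valid for all $s$-sparse signals exceeds the oracle length, in the worst case, by a factor of order at least $s/\sqrt{m\log(e+s^2/m)}$. Oracle length thus requires $m\gtrsim s^2$. Training cannot remove this barrier in general: it persists for a suitable signal distribution that is known exactly, with coverage required only on average. For $N$ polynomial in $m$ and $s$ polynomially smaller than $m$, we determine the optimal length up to constants for Gaussian matrices, which shows that the bound is sharp. We do the same for randomly subsampled Hadamard matrices in a subrange that includes $s\le\sqrt N$. The optimal intervals use one extra layer whose activation is a soft threshold minus a sum of sines.
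\end{abstract}

\section{Introduction}

Unrolled networks have become a standard tool for linear inverse problems. They keep the structure of an iterative solver and learn its weights from examples. The learned ISTA (LISTA) \cite{GL} is the prototype. In applications such as medical imaging, their output should come with error bars.

Hoppe, Verdun, Laus, Krahmer and Rauhut \cite{H23} proposed to obtain these by applying the correction step of the debiased LASSO to the LISTA output. With $m$ measurements and noise level $\sigma$, their confidence intervals (CIs) have length of order $\sigma/\sqrt m$. We call this the \emph{oracle length}, since it is what one gets when all other components of the signal are known. The construction is justified when a remainder term is negligible, and \cite{H23} argues that more measurements or more training data can bring this about.

Such a network is trained for one matrix, which is not redrawn for each patient. The guarantees that fit this use are \emph{uniform}: they hold for one matrix and all $s$-sparse signals. Uniform recovery is possible with $m\asymp s\log(eN/s)$ measurements \cite{FR}. The classical uniform guarantees for CIs, in contrast, ask for $m\gg s^2\log^2N$ \cite{ZZ,vdG,JM14}. Results with $m$ nearly linear in $s$ \cite{JM18,BZ} fix the signal first and average over a random matrix. The square comes from a single use of H\"older's inequality. One may therefore hope that a better matrix, a better estimator or a well-trained network would remove it.

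\textbf{Our contribution:}
We prove that none of these can, as long as $m/N$ stays away from one. After reviewing earlier work in Section~\ref{sec:back}, we state three lower bounds in Section~\ref{sec:main} and prove them in Section~\ref{sec:lower}. The first shows, for every matrix with normalized columns, that oracle length at all components needs $m\gtrsim s^2$. This remains true with unlimited training data from a worst-case signal distribution. The second identifies the optimal length, up to logarithms, for each matrix with a restricted eigenvalue bounded below. The third shows that for nearly tight frames and $s^2\gg m$, uniformly valid intervals are long at every $s/2$-sparse signal. Section~\ref{sec:upper} constructs an estimator that improves on the classical remainder bound under a restricted isometry condition. Section~\ref{sec:random} gives matching bounds for the two ensembles tested in \cite{H23}. For $N$ polynomial in $m$ and $s$ polynomially smaller than $m$, both allow oracle length exactly when $m\gtrsim s^2\log^2(eN/m)$.

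\section{Background and related work}\label{sec:back}

\subsection{Sparse recovery}
We observe
\begin{equation}\label{eq:model}
b=Ax^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_m),
\end{equation}
where $x^*\in\R^N$ is $s$-sparse, $1\le s\le N$, and the known matrix $A\in\R^{m\times N}$ has \emph{unit-norm columns} $a_1,\dots,a_N$. A model with columns of norm $\sqrt m$ and known noise level $\sigma$ takes this form when the signal is measured in units of $\sigma/\sqrt m$. From now on, \emph{oracle length means length of order one}.

We write $G=A^TA$ and $G^{\circ q}$ for its entrywise $q$-th power, and $\|\cdot\|$ for the spectral norm. By Schur's product theorem, $G^{\circ q}$ is positive semidefinite and $\|G^{\circ q}\|\le\|G\|$ for $q\ge1$. The same holds for principal submatrices. The restricted isometry constants of $A$ are denoted by $\delta_s$, and $A_{-j}$ is $A$ without column $j$.

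We will use the restricted eigenvalue condition
\begin{equation}\label{eq:RE}
\|Ah\|_2\ge\phi\|h\|_2\quad\text{for all $2s$-sparse }h,
\end{equation}
with $\phi>0$. If $\hat x$ is the least squares fit among $s$-sparse vectors, then $h=\hat x-x^*$ satisfies $\|Ah\|_2^2\le2\ip{A^T\varepsilon}{h}$. Under \eqref{eq:RE} this gives
\begin{equation}\label{eq:pilot}
\frac{\|h\|_1}{\sqrt{2s}}\le\|h\|_2\le\frac{2\sqrt{2s}}{\phi^2}\|A^T\varepsilon\|_\infty\le\frac{4\sqrt{s\log(2N/\alpha)}}{\phi^2}
\end{equation}
with probability at least $1-\alpha/2$. When $\delta_{3s}$ is small, the Dantzig selector \cite{CT}, truncated to its $s$ largest entries, achieves the same order in polynomial time.

\subsection{Learned ISTA}
Let $\mathcal S_\lambda$ be soft thresholding at level $\lambda$. In its coupled form \cite{CLWY}, LISTA computes $x^{k+1}=\mathcal S_{\lambda^k}(x^k+(W^k)^T(b-Ax^k))$. The weights and thresholds are fitted, for the given $A$, on samples from a signal distribution $\mathcal D$. ALISTA \cite{ALISTA} replaces the learned matrices by one that minimizes the off-diagonal entries of $W^TA$. Our lower bounds assume nothing about the architecture or the training.

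\subsection{Debiased estimators}
Given a pilot estimate $\hat x$ and a vector $w$ with $\ip{w}{a_j}=1$, the debiased estimate of component $j$ is $\hat x_j^u=\hat x_j+\ip{w}{b-A\hat x}$. Its error is
\begin{equation}\label{eq:debias}
\hat x_j^u-x_j^*=\ip{w}{\varepsilon}+\sum_{k\ne j}\ip{w}{a_k}(x_k^*-\hat x_k).
\end{equation}
The debiased LISTA of \cite{H23} takes $w=a_j$. For typical random matrices, H\"older's inequality bounds the sum by $O(s\log N/\sqrt m)$ \cite{ZZ,vdG,JM14}. The later work \cite{H24} calibrates the sum on data and obtains coverage on average over $\mathcal D$.

The closest lower bounds are those of Cai and Guo \cite{CG} and Javanmard and Montanari \cite{JM18}. They show that the term $s\log N/\sqrt m$ is necessary for Gaussian rows with \emph{unknown covariance}, when $s$ is polynomially smaller than $\sqrt N$. Their constructions can be read as correlating the signal with a Gaussian matrix, and in that range our Gaussian rate agrees with theirs. They rely on the distribution of the matrix and do not cover a given or structured one. Chen, Li, Tian and Zhu \cite{CLTZ} prove a quadratic barrier for $\ell_\infty$-recovery when the signal and the \emph{noise} are chosen after seeing a random matrix. Our noise is independent Gaussian, and our matrix is arbitrary.

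For convex signal classes such as $\ell_1$-balls, optimal intervals are governed by pairs of signals \cite{Don,AKK}. Pairs cannot exhibit the barrier for sparse signals, since \eqref{eq:RE} gives $|x_j-x_j'|\le\|A(x-x')\|_2/\phi$.

\section{Limits of debiasing and of learning}\label{sec:main}

Fix $\alpha\in(0,1/2)$. An interval $J$ for $x_j^*$ is a measurable function of $b$ and of auxiliary randomness that is independent of $(x^*,\varepsilon)$. It may depend on $A$, $s$ and $j$ in any way. It is \emph{uniformly valid} if $\PP_x(x_j\in J)\ge1-\alpha$ for every $s$-sparse $x$. Define
\[
\lu_j=\inf_{J\text{ uniformly valid}}\ \sup_{\|x\|_0\le s}\E_x|J|,
\qquad
\lle_j=\sup_{\mathcal D}\ \inf_{J:\ \PP_{\mathcal D}(x_j^*\in J)\ge1-\alpha}\E_{\mathcal D}|J|,
\]
where $\mathcal D$ ranges over distributions on $s$-sparse vectors. In the second quantity, $J$ knows $\mathcal D$ and has to cover only on average. This includes every procedure trained or calibrated on any number of samples from $\mathcal D$. Clearly $\lle_j\le\lu_j$.

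\begin{theorem}\label{thm:main}
Let $0<\vartheta<1$ and $m\le(1-\vartheta)N$. For every $A\in\R^{m\times N}$ with unit-norm columns and every $s$, at least $\vartheta N/4$ indices $j$ satisfy
\[
\lu_j\ge\lle_j\ge c\left(1+\frac{s}{\sqrt{m\log(e+s^2/m)}}\right),
\]
where $c>0$ depends only on $\alpha$ and $\vartheta$.
\end{theorem}

The right-hand side is bounded only if $m\gtrsim s^2$. Theorem~\ref{thm:random} shows that it is attained, including the logarithm, by Gaussian matrices with $N\asymp m$ and $s$ polynomially smaller than $m$.

The experiments in \cite{H23} take $s$ and $m$ proportional to $N$. As $N$ grows in this regime, the bound has order $\sqrt{N/\log N}$. Under \eqref{eq:RE}, least squares recovers the entire signal with Euclidean error at most $2\|\varepsilon\|_2/\phi$, which has order $\sqrt N/\phi$. A single component can thus be almost as uncertain as the whole signal.

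The next result applies to each matrix and each component separately. Put
\[
\Lambda_j(\rho)=\min\Big\{\|w\|_2+\rho\max_{k\ne j}|\ip{w}{a_k}|:\ \ip{w}{a_j}=1\Big\}.
\]
This trade-off underlies both the debiasing weights of \cite{JM14} and the ALISTA weights.

\begin{theorem}\label{thm:instance}
There are $c,C>0$, depending only on $\alpha$, such that for every $A$ with unit-norm columns and all $s$ and $j$,
\[
\lle_j\ge c\,\Lambda_j\big(s/\sqrt{\log(es)}\big).
\]
If \eqref{eq:RE} holds, then also $\lu_j\le C\,\Lambda_j\big(\phi^{-2}s\sqrt{\log(eN)}\big)$.
\end{theorem}

The upper bound is the classical one and is included for comparison. The two bounds differ by a factor $O(\phi^{-2}\log(eN))$. So for each such matrix, no method improves on linear debiasing by more than this factor in the worst case.

One might still hope for intervals that are uniformly valid and short on typical signals. For nearly tight frames this also fails.

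\begin{theorem}\label{thm:every}
In the setting of Theorem~\ref{thm:main}, assume $\|A\|^2\le KN/m$. For at least $\vartheta N/4$ indices $j$, every uniformly valid interval for $x_j^*$ satisfies
\[
\E_x|J|\ge c\,(s^2/m)^{1/4}\qquad\text{for every $x$ with }\|x\|_0\le s/2,
\]
where $c>0$ depends only on $\alpha$, $\vartheta$ and $K$.
\end{theorem}

Any normalized set of distinct Hadamard rows satisfies the assumption with $K=1$.

These theorems concern a specified component, and the hard signal distributions depend on $A$ and $j$. They do not exclude a high hit rate averaged over all components, or short intervals that cover only under a particular benign distribution. They also do not contradict results in which $A$ is drawn independently of the signal.

\section{Indistinguishable signal distributions}\label{sec:lower}

The idea is to cancel a large entry at position $j$ by many small random spikes. Each realization is sparse, but their mean is a dense vector in the kernel of $A$. We hide the remaining differences by matching moments, as in \cite{LNS,CL}. To make this work for an arbitrary matrix, we use Poisson spikes and an interpolation in the spirit of Le Cam's operator method \cite{LC}.

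Let $\nu=(\nu_1,\dots,\nu_N)$ be finite, compactly supported measures on $\R$. Let $X_\nu\in\R^N$ have independent entries, the $k$-th being the sum of the points of a Poisson process with intensity $\nu_k$. We call these points \emph{spikes}. Their expected total number is $\sum_k\nu_k(\R)$.

\begin{lemma}\label{lem:poisson}
For $i=0,1$, let $d^i\in\R^N$ and let $P_i$ be the law of $A(d^i+X_{\nu^i})+\varepsilon$. Put $d=d^1-d^0$, $\Delta_k=\nu_k^1-\nu_k^0$ and $M_q=(\int z^q\,d\Delta_k(z))_{k\le N}$. Then
\[
4\TV(P_0,P_1)^2\le\|A(d+M_1)\|_2^2+\sum_{q\ge2}\frac{M_q^TG^{\circ q}M_q}{q!}.
\]
\end{lemma}

\begin{proof}
For $r\in[0,1]$, let $d^r$ and $\nu^r$ be the linear interpolations, and let $Q_r$ be the law of $A(d^r+X_{\nu^r})$. Its characteristic function is $e^{\psi_r}$, where
\[
\psi_r(\xi)=\mathrm i\ip{\xi}{Ad^r}+\sum_k\int\big(e^{\mathrm iz\ip{\xi}{a_k}}-1\big)\,d\nu_k^r(z)
\]
is affine in $r$. Let $\varphi$ be the density of $\varepsilon$ and set
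\[
H(y)=\ip{Ad}{y}+\sum_k\int\big(e^{z\ip{a_k}{y}-z^2/2}-1\big)\,d\Delta_k(z).
\]
The Fourier transform of $\varphi H$ is $e^{-\|\xi\|_2^2/2}(\psi_1-\psi_0)(\xi)$. Since $e^{\psi_1}-e^{\psi_0}=\int_0^1e^{\psi_r}(\psi_1-\psi_0)\,dr$, the densities $p_i$ of $P_i$ satisfy
\[
p_1-p_0=\int_0^1Q_r*(\varphi H)\,dr.
\]
Convolution with a probability measure does not increase the $L^1$-norm. Hence $2\TV(P_0,P_1)\le\E|H(\varepsilon)|\le(\E H(\varepsilon)^2)^{1/2}$.

For $E_y=e^{\ip{y}{\varepsilon}-\|y\|_2^2/2}$ we have $\E[E_yE_{y'}]=e^{\ip{y}{y'}}$ and $\E[\varepsilon E_y]=y$. Therefore
\[
\E H(\varepsilon)^2=\|Ad\|_2^2+2\ip{Ad}{AM_1}+\sum_{k,l}\iint\big(e^{zz'G_{kl}}-1\big)\,d\Delta_k(z)\,d\Delta_l(z').
\]
Expanding the exponential gives the claim.
\end{proof}

For an integer $D\ge1$ and $\mu>0$, define
\[
\mathcal K=\sum_{q>D}\frac{\mu^{2q}}{q!}G^{\circ q},\qquad \tau=\sum_{q>D}\frac{\mu^{2q}}{q!}.
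\]
The matrix $\mathcal K$ is positive semidefinite, with entries bounded by $\tau$ in modulus. We always have $\tau\le e^{\mu^2}$. From $q!\ge(q/e)^q$ we also get
\begin{equation}\label{eq:tau}
\tau\le e^{-D}\quad\text{and}\quad D/\mu=e\sqrt D\qquad\text{if }\mu=\sqrt D/e.
\end{equation}
Throughout this section, $\eta=(1-2\alpha)/4$.

\begin{proposition}\label{prop:hide}
Let $t,B>0$ and $u\in\R^N$ with $u_j=0$. If
\[
\frac D\mu\|u\|_1\le Bs,\qquad\|ta_j-Au\|_2\le B,\qquad\frac{D^2}{\mu^2}\,u^T\mathcal Ku\le B^2,
\]
then $\lle_j\ge\eta^2t/(2B)$.
\end{proposition}

\begin{proof}
After multiplying $t$ and $u$ by $\eta/B$, we may assume $B=\eta$ and must show $\lle_j\ge\eta t/2$.

Bernstein's inequality gives $|P'(0)|\le(D/\mu)\max_{[-\mu,\mu]}|P|$ for polynomials $P$ of degree at most $D$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\chi$ on $[-\mu,\mu]$, of total variation at most $D/\mu$, with $\int P\,d\chi=P'(0)$ for all such $P$. Its first moment is one and its moments of orders $2,\dots,D$ vanish. Its $q$-th moment is at most $D\mu^{q-1}$ in modulus.

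Let $\nu_k^1$ and $\nu_k^0$ be the positive and negative parts of $-u_k\chi$, and take $d^0=0$, $d^1=te_j$. Then $M_q=-u\int z^q\,d\chi$, and Lemma~\ref{lem:poisson} yields
\[
4\TV(P_0,P_1)^2\le\|ta_j-Au\|_2^2+\frac{D^2}{\mu^2}u^T\mathcal Ku\le2\eta^2.
\]
Each process has at most $\eta s$ spikes in expectation, so it has fewer than $s$ spikes with probability at least $1-\eta$. Let $\mathcal D_i$ be the law of $d^i+X_{\nu^i}$ conditioned on this event. Both distributions are supported on $s$-sparse vectors. Since $u_j=0$, component $j$ equals $0$ under $\mathcal D_0$ and $t$ under $\mathcal D_1$. The two resulting laws of $b$ are within total variation distance $3\eta$.

Let $\mathcal D=(\mathcal D_0+\mathcal D_1)/2$, and let $J$ have coverage at least $1-\alpha$ under $\mathcal D$. Then $\PP_{\mathcal D_0}(0\notin J)+\PP_{\mathcal D_1}(t\notin J)\le2\alpha$. It follows that
\[
\PP_{\mathcal D_0}(0\in J\text{ and }t\in J)\ge1-2\alpha-3\eta=\eta,
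\]
so $\E_{\mathcal D}|J|\ge\eta t/2$.
\end{proof}

The choice $u=0$, $t=B=1$ shows that $\lle_j\ge\eta^2/2$ always holds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $D=\lceil\log(e+s^2/m)\rceil$ and $\mu=\sqrt D/e$. Let $\Pi$ be the orthogonal projection onto the row space of $A$. Then
\[
\sum_j\Pi_{jj}\le m,\qquad\sum_j(\Pi\mathcal K\Pi)_{jj}\le\tr\mathcal K=N\tau.
\]
Since $\sum_j(1-\Pi_{jj})\ge\vartheta N$, at least $\vartheta N/2$ indices satisfy $1-\Pi_{jj}\ge\vartheta/2$. By Markov's inequality, at least $\vartheta N/4$ of them also satisfy
\[
\Pi_{jj}\le\frac{8m}{\vartheta N},\qquad(\Pi\mathcal K\Pi)_{jj}\le\frac{8\tau}{\vartheta}.
\]
For such an index, set $v=(\Pi e_j-\Pi_{jj}e_j)/(1-\Pi_{jj})$. Using $A\Pi=A$ and $\|\Pi e_j\|_2^2=\Pi_{jj}$, we obtain
\begin{equation}\label{eq:v}
v_j=0,\quad Av=a_j,\quad\|v\|_2^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}\le\frac{16m}{\vartheta^2N},\quad\|v\|_1\le\frac{4\sqrt m}{\vartheta}.
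\end{equation}
The triangle inequality for the seminorm defined by $\mathcal K$ gives
\[
\sqrt{v^T\mathcal Kv}\le\frac2\vartheta\big(\sqrt{8\tau/\vartheta}+\sqrt\tau\big)=:C_\vartheta\sqrt\tau.
\]
Let $t=s/\sqrt{mD}$ and $u=tv$. Then $ta_j=Au$, and by \eqref{eq:tau},
\[
\frac D\mu\|u\|_1\le\frac{4es}{\vartheta},\qquad\frac{D^2}{\mu^2}u^T\mathcal Ku\le e^2C_\vartheta^2\,\frac{s^2}{m}\,e^{-D}\le e^2C_\vartheta^2.
\]
Proposition~\ref{prop:hide} gives $\lle_j\ge ct$. Together with $\lle_j\ge\eta^2/2$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Let $\rho=s/\sqrt{\log(es)}$ and $t=\Lambda_j(\rho)$. The compact convex set
\[
\{y+Au:\ \|y\|_2\le1,\ u_j=0,\ \|u\|_1\le\rho\}
\]
has support function $\|w\|_2+\rho\max_{k\ne j}|\ip{w}{a_k}|$. By homogeneity, this is at least $t\ip{w}{a_j}$ for every $w$. The set therefore contains $ta_j$. So there is a vector $u$ with $u_j=0$, $\|u\|_1\le\rho$ and $\|ta_j-Au\|_2\le1$.

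Take $D=\lceil2\log(es)\rceil\le3\log(es)$ and $\mu=\sqrt D/e$. Then $(D/\mu)\|u\|_1\le\sqrt3\,es$. Since $u^T\mathcal Ku\le\tau\|u\|_1^2$, we also have $(D/\mu)^2u^T\mathcal Ku\le3e^2s^2e^{-D}\le3$. Proposition~\ref{prop:hide} gives the lower bound.

For the upper bound, use in \eqref{eq:debias} the vector $w$ that attains $\Lambda_j(\phi^{-2}s\sqrt{\log(eN)})$. The first term is $\mathcal N(0,\|w\|_2^2)$. The second is bounded by H\"older's inequality and \eqref{eq:pilot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Take $j$ and $v$ as in \eqref{eq:v}, and let $c_0>0$ be small. Suppose first that $s^2\ge m$, and set $\mu=(m/s^2)^{1/4}\le1$ and $t=c_0/\mu$. We apply Lemma~\ref{lem:poisson} with $d^0=x$, $\nu^0=0$ and $d^1=x+te_j$. For $\nu_k^1$ we take a mass $t|v_k|/\mu$ at the point $-\mu\sgn(v_k)$.

Then $M_1=-tv$, so the first term in the lemma vanishes. Moreover $\|M_q\|_2=t\mu^{q-1}\|v\|_2\le c_0\|v\|_2$ for $q\ge2$. Hence
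\[
4\TV(P_0,P_1)^2\le c_0^2\|G\|\|v\|_2^2\le16Kc_0^2/\vartheta^2.
\]
The expected number of spikes is $t\|v\|_1/\mu\le4c_0s/\vartheta$. Choose $c_0$ so that $\TV(P_0,P_1)\le\eta$ and there are fewer than $s/2$ spikes with probability at least $1-\eta$. On this event, the perturbed signal is $s$-sparse.

Uniform validity now implies that, under $\PP_x$, the interval contains both $x_j$ and $x_j+t$ with probability at least $1-2\alpha-2\eta\ge\eta$. Thus $\E_x|J|\ge\eta t$. If $s^2<m$, the same argument applies with no spikes and $t=\eta$.
\end{proof}

\section{Confidence intervals from a sinusoidal layer}\label{sec:upper}

Thresholding at the usual level $\sqrt{\log N}$ can leave an error of that size at each of $s$ components. We reduce it with one additional layer. The construction combines the lower thresholds of \cite{CCT}, the trigonometric estimators of \cite{JC}, and a higher-order form of the divergence-free condition of \cite{MP}.

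Fix an integer $p\ge1$ and let $\xi\sim\mathcal N(0,1)$.

\begin{lemma}\label{lem:act}
For all $\lambda\ge0$ and $\omega\ge1$ there are $\beta_1,\dots,\beta_p$ such that
\[
f(y)=\mathcal S_\lambda(y)-\frac1\omega\sum_{l=1}^p\beta_l\,e^{l^2\omega^2/2}\sin(l\omega y)
\]
and $F(z)=\E f(z+\xi)$ have the following properties. Here $V=e^{p^2\omega^2-\lambda^2/4}$, and $C$ depends only on $p$.
\begin{enumerate}
\item[(a)] $|F(z)-z|\le\lambda+C/\omega$ for all $z$.
\item[(b)] $|F^{(q)}(z)|\le C\omega^{2p}|z|^{p+1}$ for $|z|\le1$ and $0\le q\le p$.
\item[(c)] $\Var f(z+\xi)\le2+CV$ for all $z$, and $\Var f(z+\xi)\le CV$ for $|z|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_0(z)=\E\mathcal S_\lambda(z+\xi)$. Then $F(z)=F_0(z)-\omega^{-1}\sum_l\beta_l\sin(l\omega z)$, which is an odd function. With the Hermite polynomials $\mathrm{He}_q$, Gaussian integration by parts gives, for $q\ge1$,
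\[
|F_0^{(q)}(z)|=\big|\E[\mathbf 1\{|z+\xi|>\lambda\}\mathrm{He}_{q-1}(\xi)]\big|\le\sqrt{(q-1)!\,\PP(|z+\xi|>\lambda)}.
\]
Choose the $\beta_l$ so that $F^{(q)}(0)=0$ for $q=1,3,\dots,2p-1$. This is the system
\[
\sum_{l=1}^p\beta_ll^q=(-1)^{(q-1)/2}\omega^{1-q}F_0^{(q)}(0).
\]
Its matrix is an invertible Vandermonde matrix up to column scaling, and it depends only on $p$. Since $\PP(|\xi|>\lambda)\le e^{-\lambda^2/2}$, we get $|\beta_l|\le Ce^{-\lambda^2/4}$.

Part (a) now follows from $|\mathcal S_\lambda(y)-y|\le\lambda$. All derivatives of $F$ up to order $2p$ vanish at zero, and $|F^{(2p+1)}|\le C\omega^{2p}$ everywhere. Taylor's theorem gives (b).

For (c), the square of the trigonometric part of $f$ is at most $CV$. The Gaussian Poincar\'e inequality gives $\Var\mathcal S_\lambda(z+\xi)\le\PP(|z+\xi|>\lambda)$. This is at most one in general, and at most $Ce^{-\lambda^2/4}$ for $|z|\le1$.
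\end{proof}

We split the noise as in \cite{Nem}. Draw an independent $\varepsilon'\sim\mathcal N(0,I_m)$ and set $b^\pm=(b\pm\varepsilon')/\sqrt2$. These are independent observations from \eqref{eq:model} with signal $x=x^*/\sqrt2$. From $b^+$ compute an $s$-sparse pilot $\hat x$ that satisfies, for every $s$-sparse $x$,
\begin{equation}\label{eq:pilot2}
\PP\big(\|\hat x-x\|_2\le\sqrt s\log N\big)\ge1-\alpha/2.
\end{equation}
Any network with this accuracy may be used. Under the hypotheses of the next theorem, \eqref{eq:pilot} shows that such a pilot exists.

Choose $w$ with $\ip{w}{a_j}=1$. For $k\ne j$, put $\gamma_k=\ip{w}{a_k}$ and choose $\lambda_k\ge0$ and $1\le\omega_k\le\log N$. Let $f_k,F_k,V_k$ be the corresponding objects from Lemma~\ref{lem:act}. With $y=A^T(b^--A\hat x)$, define
\[
\tilde x_j=\hat x_j+\ip{w}{b^--A\hat x}-\sum_{k\ne j}\gamma_kf_k(y_k).
\]
This is ordinary debiasing, applied after the extra layer $\hat x_k\mapsto\hat x_k+f_k(y_k)$.

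\begin{theorem}\label{thm:upper}
There are $C$ and $N_0$, depending only on $p$ and $\alpha$, with the following property. If $N\ge N_0$, $\delta_{3s}\le N^{-2/p}$ and \eqref{eq:pilot2} holds, then the interval with center $\sqrt2\,\tilde x_j$ and radius $C\mathcal E$ is uniformly valid, where
\[
\mathcal E=\|w\|_2+s\max_{k\ne j}|\gamma_k|\Big(\lambda_k+\frac1{\omega_k}\Big)+\Big(\sum_{k\ne j}\gamma_k^2V_k\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Write $\delta=N^{-2/p}$. All sums over $k$ exclude $j$. The off-diagonal entries of $G$ are at most $\delta$ in modulus, so
\begin{equation}\label{eq:gersh}
\|G^{\circ q}\|\le1+N\delta^q\le2\qquad\text{for }q>p.
\end{equation}
Condition on a pilot for which the event in \eqref{eq:pilot2} holds. Put $h=x-\hat x$ and $g=(G-I)h$. Then $y\sim\mathcal N(h+g,G)$. If $\varepsilon^-$ is the noise in $b^-$, then
\[
\tilde x_j-x_j=\ip{w}{\varepsilon^-}+\sum_k\gamma_k\big(h_k-f_k(y_k)\big).
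\]
Let $T$ consist of the support of $h$ and the indices of the $s$ largest $|g_k|$. Then $|T|\le3s$, so $\|g_T\|_2\le\delta\sqrt s\log N$. It follows that
\[
\|g_T\|_1\le\sqrt3\,s\delta\log N,\qquad|g_k|\le\delta\log N\quad(k\notin T).
\]
For large $N_0$, Lemma~\ref{lem:act}(b) therefore gives
\begin{equation}\label{eq:small}
|F_k^{(q)}(g_k)|\le N^{-2}\qquad(k\notin T,\ 0\le q\le p).
\end{equation}

\emph{Bias.} For large $N_0$ we have $\|g_T\|_1\le s/\log N\le s/\omega_k$ for all $k$. By Lemma~\ref{lem:act}(a), the indices in $T$ thus contribute at most
\[
\sum_{k\in T}|\gamma_k|\big(|g_k|+\lambda_k+C/\omega_k\big)\le C\mathcal E.
\]
Outside $T$ we have $h_k=0$. By \eqref{eq:small} and $|\gamma_k|\le\|w\|_2$, these indices contribute at most $\|w\|_2/N$.

\emph{Variance.} For an index set $U$, let $G_U$ be the principal submatrix of $G$ and put $d_q=(\gamma_kF_k^{(q)}(h_k+g_k))_{k\in U}$. Expansion in Hermite polynomials gives
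\[
\Var\sum_{k\in U}\gamma_kf_k(y_k)=\sum_{q\ge1}\frac{d_q^TG_U^{\circ q}d_q}{q!},\qquad
\sum_{q\ge1}\frac{\|d_q\|_2^2}{q!}=\sum_{k\in U}\gamma_k^2\Var f_k(y_k).
\]
For $U=T\setminus\{j\}$, the restricted isometry property gives $\|G_U^{\circ q}\|\le2$ for all $q$, and $\sum_{k\in U}\gamma_k^2\le2\|w\|_2^2$. By Lemma~\ref{lem:act}(c), this variance is at most $C\mathcal E^2$.

For $U=T^c\setminus\{j\}$, each term with $q\le p$ is at most $\|d_q\|_1^2\le\|w\|_2^2/N^2$, by \eqref{eq:small}. The terms with $q>p$ sum to at most $C\sum_k\gamma_k^2V_k$, by \eqref{eq:gersh} and Lemma~\ref{lem:act}(c).

Finally, $\Var\ip{w}{\varepsilon^-}=\|w\|_2^2$. So the conditional mean square error of $\tilde x_j$ is at most $C\mathcal E^2$. Chebyshev's inequality at level $\alpha/2$ and \eqref{eq:pilot2} complete the proof.
\end{proof}

\section{Gaussian and Hadamard measurement matrices}\label{sec:random}

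A \emph{Gaussian matrix} has independent standard normal entries, after which its columns are normalized. A \emph{subsampled Hadamard matrix} consists of $m$ rows drawn independently and uniformly from the Walsh--Hadamard matrix of order $N=2^n$, scaled by $m^{-1/2}$. Define
\[
\mathcal R=1+\frac{s}{\sqrt m}\cdot
\begin{cases}
\log(eN/s^2),&s^2\le N,\\[1mm]
\sqrt{\log(eN/m)/\log(es^2/m)},&s^2>N.
\end{cases}
\]

\begin{theorem}\label{thm:random}
Fix $\kappa\ge2$. There are $c,C,m_0>0$, depending only on $\kappa$ and $\alpha$, such that the following holds whenever
\[
m\ge m_0,\qquad(1+1/\kappa)m\le N\le m^\kappa,\qquad s\le m^{1-1/\kappa}.
\]
For each $j$, a Gaussian matrix satisfies, with probability at least $0.99$,
\[
c\,\mathcal R\le\lle_j\le\lu_j\le C\,\mathcal R.
\]
The same holds for a subsampled Hadamard matrix, where for the last inequality we also assume
\begin{equation}\label{eq:side}
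\log(es^2/m)\le\kappa\log(eN/m).
\end{equation}
\end{theorem}

Condition \eqref{eq:side} is automatic if $s^2\le N$ or $N\ge m^{1+1/\kappa}$. In the proof, the constants in $\lesssim$ and $\gtrsim$ depend only on $\kappa$ and $\alpha$. We write $Q=eN/m$ and $p=\lceil6\kappa^2\rceil$.

\subsection{Properties of the two ensembles}
Index the Hadamard columns by $\mathbb F_2^n$. Changing the signs of rows and permuting the columns reduces any $j$ to $j=0$, the constant column. Distinct nonzero elements of $\mathbb F_2^n$ are linearly independent in pairs. So in both ensembles, given $a_j$, the other columns are pairwise independent. Each is uniform on the sphere or on $\{\pm m^{-1/2}\}^m$.

Put $\zeta_k=\sqrt m\ip{a_j}{a_k}$ for $k\ne j$. These variables have the law of a symmetric variable $\zeta$ with
\begin{equation}\label{eq:tails}
\PP(\zeta\ge\theta)\le e^{-\theta^2/2}\ \ (\theta\ge0),\qquad
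\PP(\zeta\ge\theta)\gtrsim e^{-\theta^2}\ \ (0\le\theta\le\sqrt{\log Q}).
\end{equation}
The upper bound is the usual sub-Gaussian estimate. For the lower bound, note that $\log Q=O(\log m)$. It then follows from Cram\'er's moderate deviation theorem for signs \cite[Ch.~VIII]{Pet}, and from the density proportional to $(1-z^2/m)^{(m-3)/2}$ for the sphere.

The following properties hold with probability tending to one, uniformly in the stated range.
\begin{enumerate}
\item[(E1)] $\delta_{3s}\le N^{-2/p}$. Indeed, \cite[Thms.~9.2 and 12.31]{FR} give $\delta_{3s}\lesssim\sqrt{s/m}\,\log^2N$. Normalizing the Gaussian columns changes this only by a constant factor. For large $m$ the bound is below $m^{-1/(3\kappa)}\le N^{-2/p}$.
\item[(E2)] $A_{-j}$ has the same range as $A$, and its nonzero singular values are $\gtrsim\sqrt{N/m}$. In the Gaussian case, the unnormalized $m\times(N-1)$ matrix has smallest singular value at least $\sqrt{N-1}-\sqrt m-o(\sqrt N)$ \cite[Thm.~9.26]{FR}, and its column norms are at most $2\sqrt m$. In the Hadamard case, $AA^T$ is $N/m$ times a direct sum of all-ones blocks. Hence $AA^T-a_ja_j^T\succeq(N/m-1)I$ on the range of $A$.
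\item[(E3)] $\max_k|\zeta_k|\le\log N$. This follows from \eqref{eq:tails} and a union bound.
\end{enumerate}
Each use of Markov's inequality below is made with failure probability $10^{-3}$.

\subsection{Proof of the lower bound}
Fix $\theta$ with $1\le\theta\le\sqrt{\log Q}$. We represent $a_j$ mainly through the columns that are most correlated with it. Set $v_j'=0$ and
\[
v_k'=\frac{\sqrt m\,\mathbf 1\{\zeta_k\ge\theta\}}{(N-1)\,\E[\zeta\mathbf 1\{\zeta\ge\theta\}]}\qquad(k\ne j).
\]
By rotation or permutation symmetry, $\E[Av'\mid a_j]$ is a multiple of $a_j$. The normalization makes it equal to $a_j$. Pairwise independence and \eqref{eq:tails} give
\[
\E\|v'\|_1\le\frac{\sqrt m}{\theta},\qquad
\E\|a_j-Av'\|_2^2\le\E\|v'\|_2^2\lesssim\frac{me^{\theta^2}}{N\theta^2}\lesssim\frac1{\theta^2}.
\]
By (E2), there is a vector $v''$ with $v_j''=0$, $Av''=a_j-Av'$ and $\|v''\|_2\lesssim\sqrt{m/N}\,\|a_j-Av'\|_2$. Let $v=v'+v''$. Using $\|v''\|_1\le\sqrt N\|v''\|_2$ and Markov's inequality, we obtain
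\[
v_j=0,\qquad Av=a_j,\qquad\|v\|_1\lesssim\frac{\sqrt m}{\theta},\qquad\|v\|_2^2\lesssim\frac{me^{\theta^2}}{N\theta^2}.
\]
For $D\ge p$, (E1) and \eqref{eq:gersh} give $\|\mathcal K\|\le2\tau$. Apply Proposition~\ref{prop:hide} with $t=s\mu\theta/(D\sqrt m)$ and $u=tv$. This shows that
\begin{equation}\label{eq:rule}
\frac{s^2}{N}\,e^{\theta^2}\tau\lesssim1\quad\Longrightarrow\quad\lle_j\gtrsim\frac{s\mu\theta}{D\sqrt m}.
\end{equation}

\emph{Case $s^2>N$.} Take $\theta^2=\log Q$, $D=p+\lceil\log(es^2/m)\rceil$ and $\mu=\sqrt D/e$. The premise of \eqref{eq:rule} holds by \eqref{eq:tau}. Together with $\lle_j\gtrsim1$, the conclusion gives $\lle_j\gtrsim\mathcal R$.

\emph{Case $s^2\le N$.} Put $L=\log(eN/s^2)=\log Q+\log(m/s^2)$. If $L\le2\log Q$, take $\theta^2=\max(1,L/2)$, $D=p$ and $\mu^2=L/2$. Then $(s^2/N)e^{\theta^2}\tau\le e^2$, and \eqref{eq:rule} gives $\lle_j\gtrsim sL/\sqrt m$. If $L>2\log Q$, then $L<2\log(m/s^2)$. In that case $sL/\sqrt m\le2$, and the bound $\lle_j\gtrsim1$ suffices. \qed

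\subsection{Proof of the upper bound}
First apply Theorem~\ref{thm:upper} with $w=a_j$, so that $\gamma_k=\zeta_k/\sqrt m$. Put $L=\log(e+N/s^2)$ and choose
\[
(\lambda_k,\omega_k)=
\begin{cases}
(2\sqrt L,\ 1),&|\zeta_k|\le4\sqrt L,\\
\big(0,\ \max\{1,|\zeta_k|/(4p)\}\big),&|\zeta_k|>4\sqrt L.
\end{cases}
\]
These values are admissible by (E3). In both cases,
\[
|\zeta_k|(\lambda_k+1/\omega_k)\lesssim L,\qquad V_k\le e^{p^2-L+\zeta_k^2/8}.
\]
By \eqref{eq:tails}, $\E\sum_k\gamma_k^2V_k\lesssim Ne^{-L}/m\le s^2/m$. Markov's inequality now gives, for both ensembles,
\begin{equation}\label{eq:first}
\lu_j\lesssim1+\frac{s}{\sqrt m}\log(e+N/s^2).
\end{equation}
Under \eqref{eq:side}, the right-hand side is $\lesssim\mathcal R$.

It remains to treat Gaussian matrices when \eqref{eq:side} fails. Then $s^2>N$, and $r=es^2/m$ satisfies $Q\le\sqrt r$. We find a better weight $w$ by an argument from discrepancy theory \cite{Rot}. Condition on $A_{-j}$, let $\theta^2=2\log(200N/m)$, and set
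\[
\mathcal C=\{z\in\R^m:\ |\ip{z}{a_k}|\le\theta\text{ for all }k\ne j\}.
\]
Write $a_j=g/\|g\|_2$ with $g\sim\mathcal N(0,I_m)$ independent of $\mathcal C$. By \v Sid\'ak's inequality \cite{Sid}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
\[
\PP(g\in\mathcal C)\ge\Big(1-\frac{m}{200N}\Big)^N\ge e^{-m/100}.
\]
Maurey's inequality \cite{Mau} states that $\E e^{\operatorname{dist}(g,\mathcal C)^2/4}\le1/\PP(g\in\mathcal C)$. So, with probability at least $1-e^{m/100-m/64}$, some $z\in\mathcal C$ satisfies $\|z-g\|_2\le\sqrt m/4$. With probability tending to one, we also have $\frac34\sqrt m\le\|g\|_2\le2\sqrt m$. Then $\ip{z}{a_j}\ge\sqrt m/2$, and $w=z/\ip{z}{a_j}$ satisfies
\[
\|w\|_2\le5,\qquad\max_{k\ne j}\gamma_k^2\lesssim\frac{\log Q}{m}.
\]
Take $\lambda_k=0$ and $\omega_k^2=\max\{1,(\log r)/(4p^2)\}$. The middle term of $\mathcal E$ is then $\lesssim\sqrt{r\log Q/\log r}$. For the last term,
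\[
\sum_k\gamma_k^2V_k\lesssim Q\,r^{1/4}\log Q\le r^{3/4}\log Q\lesssim\frac{r\log Q}{\log r}.
\]
Theorem~\ref{thm:upper} gives $\lu_j\lesssim\mathcal R$. \qed

\subsection{The threshold for oracle length}
The rate $\mathcal R$ stays bounded if and only if $(s/\sqrt m)\log Q$ does. Indeed, either condition forces $s^2/m$ to be bounded. For $s^2\le N$, the two quantities then differ by the bounded amount $1+(s/\sqrt m)\log(m/s^2)$. For $s^2>N$, we have $Q<es^2/m$, so both are bounded. The estimate \eqref{eq:first}, which does not need \eqref{eq:side}, is then bounded as well.

In the range of Theorem~\ref{thm:random}, both ensembles therefore admit uniformly valid intervals of oracle order exactly when
\[
m\gtrsim s^2\log^2(eN/m).
\]

\section{Conclusion}
For a fixed undersampling matrix, attaching oracle-length CIs to all sparse signals is harder than recovering them. It needs at least of order $s^2$ measurements, and training does not change this for the worst signal distribution. Guarantees for debiased LISTA below this threshold must rest on something more, such as a matrix drawn independently of the signal, a restricted signal distribution, or coverage averaged over components.

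Three questions remain open. At sparsity proportional to $N$, our lower bound and the least squares bound differ by a factor $\sqrt{\log N}$. For Hadamard matrices, we have not determined the exact rate when \eqref{eq:side} fails. Finally, for $N\gg m$ we do not know whether the best matrices need a logarithmic factor on top of $s^2$.

\end{document}
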